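# Kernel-Based Q-Learning for Dynamic Treatment Regimes: Minimax Generalization Error at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Lin bounded the generalization error of kernel-based distributed Q-learning by $C(T,\mu)n^{-r/(2r+s)}$. Here $n$ is the number of records, $T$ is the number of stages, $1/\mu$ bounds the treatment probabilities from below, and $r,s$ are regularity and capacity indices. Their constant grows like $\mu^{\Theta(T^2)}$. Under the same assumptions, we reduce it to $O(T\mu^{T/2})$ for the same algorithm, while nearly squaring the admissible number of machines. We then determine the minimax error jointly in $n$ and $T$, up to factors polynomial in $T$, $\mu$ and $\log n$. In particular, the sample size needed for a small fixed accuracy is $\mu^{(1+o(1))T}$ if $r=1/2$, but only $\mu^{(c_r+o(1))T/\log T}$ if $r>1/2$, where $c_r=\log\frac{2r}{2r-1}$.

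**Keywords:** Q-learning, dynamic treatment regimes, distributed learning, kernel ridge regression, minimax rates

## 1. Introduction

Care for a chronic disease consists of a series of decisions, each informed by the patient's response so far. A dynamic treatment regime (DTR) prescribes these decisions, and Q-learning estimates a good DTR from past records by regressing backward through the stages. The number of treatment sequences grows exponentially with the number of stages, so the best sequence may never appear in the records. This paper determines how far smoothness of the optimal Q-functions can make up for that.

### 1.1. Mathematical formulation of Q-learning for DTRs

A record is a trajectory $(S_1,A_1,\dots,S_T,A_T,S_{T+1})$ with states $S_t\in\mathcal S_t$, treatments $A_t\in\mathcal A_t$ and outcomes $R_t=R_t(S_{1:t+1},A_{1:t})$. Write $H_t=(S_{1:t},A_{1:t-1})$ and $X_t=(H_t,A_t)$. In the records, treatment $a$ is given with an unknown probability $p_t(a|H_t)$, and $X_t$ has law $P_t$. The optimal Q-functions satisfy $Q^*_{T+1}=0$ and
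$$Q_t^*(X_t)=\mathbb E\big[R_t+\max_aQ^*_{t+1}(H_{t+1},a)\,\big|\,X_t\big].$$

A DTR $\pi=(\pi_1,\dots,\pi_T)$ maps histories to treatments. Let $V_{\pi,1}(S_1)$ be its expected total outcome given $S_1$, and let $V_t^*=\max_aQ_t^*(\cdot,a)$. The generalization error of $\pi$ is
$$\mathcal E(\pi)=\mathbb E_{S_1}\big[V_1^*(S_1)-V_{\pi,1}(S_1)\big].$$
We call $\pi$ greedy for $f=(f_1,\dots,f_T)$ if $\pi_t(h)\in\arg\max_af_t(h,a)$. The data set $D$ consists of $n\ge2$ independent records.

### 1.2. Problem setting

Wang, Wang and Lin (2023), henceforth WWL, introduced DKRR-DTR, which solves each regression by kernel ridge regression (KRR) on $m$ machines. Under Assumptions 1–4 below, their Theorem 2 states that
$$\mathbb E\,\mathcal E(\bar\pi)\le C_2(T,\mu)\,n^{-\frac r{2r+s}}\qquad\text{if}\qquad m(\log m+1)\le n^{\frac{2r+s-1}{4r+2s}}/\log n .\tag{1}$$
The constant $C_2(T,\mu)$ contains the factor $(2\sqrt\mu)^{(T-1)(T-2)/2}$, so (1) is informative only when $\log n$ is at least of order $T^2$. This raises three questions.

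**Problem 1.** Does DKRR-DTR admit a smaller constant and more machines?

**Problem 2.** What is the smallest error that any method can guarantee, as a function of both $n$ and $T$?

**Problem 3.** Must the sample size be exponential in $T$?

### 1.3. Our contributions

- **A sharper bound for the same algorithm.** Theorem 1 replaces $C_2(T,\mu)$ by $CT\mu^{T/2}$ and doubles the exponent in the restriction on $m$. For $s<1$ and large $n$, no method improves on this bound by more than a factor $O(T)$.
- **The minimax error.** Theorems 2 and 3 give upper and lower bounds with the same explicit rate. For $r>1/2$, its exponent changes infinitely often as $T/\log n$ grows. The upper bound uses a new estimator, which we do not claim to be computationally efficient.
- **A subexponential sample size.** Corollary 1 answers Problem 3 negatively for every $r>1/2$ and identifies the leading constant in the exponent.

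Section 2 discusses earlier work, Section 3 describes the algorithms, and Section 4 states the results. All proofs are in the appendix.

## 2. Related Work and Comparisons

Generalization bounds for Q-learning of DTRs go back to Murphy (2005) and Goldberg and Kosorok (2012). Yi et al. (2025) recently treated linear Q-functions with spectral filters. Divide-and-conquer KRR was analyzed by Zhang et al. (2015) and Lin et al. (2017). For a single regression, the exponent in our restriction on $m$ is known (Lin and Cevher 2020, Lin et al. 2020). Theorem 1 carries it over to Q-learning, where the responses on each machine depend on the data of all the others.

In reinforcement learning, Long et al. (2021) and Long and Han (2021) analyze kernel fitted Q-iteration with a simulator and with conditions on the Bellman updates. Xi and Xie (2026) obtain sharp horizon dependence under Bellman completeness and concentrability. Here only $Q^*$ is assumed regular, and the concentrability coefficient can be $\mu^T$. Wang et al. (2021) give exponential lower bounds for linear realizability with feature coverage. Ma et al. (2023) quantify the effect of a large density ratio on a single kernel regression.

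Our proofs borrow several ideas.

- Testing Bellman residuals under realizability alone follows Xie and Jiang (2021), whose coverage condition on the transitions is not available here.
- Comparing functions only where they differ substantially is the idea behind the disagreement-based regression of Amortila et al. (2024).
- Lemma 3 is the perceptron argument that Zhang (2002) used for covering numbers.
- The lower bounds use standard "combination locks" and the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

The closest work is WWL, and we know of no later improvement of (1) under its assumptions. Our new ingredient is a feedback between two norms. Regularity turns a small $L^2$ error into a small uniform error, and the new estimator prevents a uniform error from being amplified by later distribution shift. The lower bound shows that iterating these two steps gives the true rate.

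## 3. Kernel-Based Q-Learning Algorithms for DTRs

Let $K_t$ be a Mercer kernel on the range of $X_t$, with reproducing kernel Hilbert space $(\mathcal H_t,\|\cdot\|_K)$ and sections $K_x=K_t(x,\cdot)$. For $v,v'\in\mathbb R^n$, put $\langle v,v'\rangle_n=\frac1n\sum_iv_iv_i'$, with norm $\|\cdot\|_n$. In these expressions a stage-$t$ function stands for its values at $X_{1,t},\dots,X_{n,t}$. The norm of $L^2(P_t)$ is $\|\cdot\|_2$. Define
$$L_t=\mathbb E[K_{X_t}\otimes K_{X_t}],\qquad L_{D,t}=\frac1n\sum_iK_{X_{i,t}}\otimes K_{X_{i,t}},\qquad S^*_{D,t}v=\frac1n\sum_iv_iK_{X_{i,t}}.$$
Throughout, $\lambda=n^{-1/(2r+s)}$ and $\epsilon=\lambda^r$. Note that $n\epsilon^2=\lambda^{-s}\ge1$.

The DKRR-DTR algorithm of WWL starts from $\bar Q_{T+1}=0$ and has the following steps.

- *Division.* Split $D$ into $m$ parts $D_j$ of equal size.
- *Local processing.* At stage $t=T,\dots,1$, run KRR with parameter $\lambda$ on each $D_j$, with responses $R_{i,t}+\max_a\bar Q_{t+1}(H_{i,t+1},a)$.
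- *Synthesis.* Let $\bar Q_t$ be the average of the $m$ fits.
- *Decision-making.* Output a DTR $\bar\pi$ that is greedy for $\bar Q$.

Our second estimator is threshold-tested Q-learning (TQ-DTR). To define it, rescale the kernels and outcomes so that the constants of Section 4 satisfy $\kappa=M=B=1$. Put
$$\Lambda=\log(4\mu Tn),\qquad \nu=\lambda+160T^2\Lambda/n,\qquad \phi_\beta(z)=\operatorname{sign}(z)(|z|-\beta)_+ .$$
For $f\in\prod_t\mathcal H_t$, with $f_{T+1}=0$, the residual vector $\varrho_t(f)$ has entries
$$R_{i,t}+\max_af_{t+1}(H_{i,t+1},a)-f_t(X_{i,t}).$$

- *Tests.* For $j\ge1$, let $\mathcal V_{t,j}$ consist of the vectors $\phi_l(g)$, where $l\in\{1,\dots,j\}$ and $g$ is a sum of $j$ terms of the form $\pm K_{X_{i,t}}$, with repetitions allowed.
- *Selection.* Choose $f$ such that, for all $t$,
$$\|(L_{D,t}+\nu)^{1/2-r}f_t\|_K\le2,\tag{2}$$
$$\|(L_{D,t}+\nu)^{-1/2}S_{D,t}^*\varrho_t(f)\|_K\le8\sqrt{C_0\Lambda}\,\epsilon,\tag{3}$$
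$$|\langle v,\varrho_t(f)\rangle_n|\le4\sqrt{j\Lambda/n}\,\|v\|_n\qquad(j\ge1,\ v\in\mathcal V_{t,j}).\tag{4}$$
If no such $f$ exists, take $f=0$.
- *Decision-making.* Output a DTR $\hat\pi$ that is greedy for $f$.

Projecting each $f_t$ onto the span of the sections $K_{(H_{i,t},a)}$ preserves (2)–(4). The search may therefore be confined to a compact finite-dimensional set, and we fix any measurable choice. Neither algorithm uses the probabilities $p_t$.

## 4. Theoretical Behaviors

We work under the four assumptions of WWL.

**Assumption 1.** Each $\mathcal S_t$ is compact, each $\mathcal A_t$ is finite, and $|R_t|\le M$.

**Assumption 2.** $p_t(a|h)\ge1/\mu$ for all $t,a,h$.

This forces $|\mathcal A_t|\le\mu$. We take $\mu\ge2$, since otherwise there is no decision to make.

**Assumption 3.** For some $r\in[1/2,1]$ and all $t$, $Q_t^*=L_t^rh_t$ with $\|h_t\|_2\le B$.

We identify $Q_t^*$ with its version $L_t^{r-1/2}g_t\in\mathcal H_t$, where $\|g_t\|_K\le B$. By Assumption 2, the choice of version does not affect $\mathcal E$.

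**Assumption 4.** For some $s\in(0,1]$ and $\kappa,C_0\ge1$, we have $K_t(x,x)\le\kappa^2$ and $\mathcal N_t(y):=\operatorname{Tr}\big(L_t(L_t+y)^{-1}\big)\le C_0y^{-s}$ for all $t$ and all $y>0$.

Our first theorem answers Problem 1.

**Theorem 1.** *Under Assumptions 1–4, if $m\le\max\{1,\ n^{\frac{2r+s-1}{2r+s}}/\log^4n\}$, then DKRR-DTR satisfies*
$$\mathbb E\,\mathcal E(\bar\pi)\le C\max\{M,B\}\;T\mu^{T/2}\,n^{-\frac r{2r+s}},$$
*where $C$ depends only on $\kappa,C_0,r,s$.*

The case $m=1$ also improves Theorem 1 of WWL, which concerns the undistributed algorithm.

To describe the minimax rate, put
$$\theta=1-\frac1{2r}\in[0,\tfrac12],\qquad q=\frac1\theta,\qquad u_*=\lambda^{r-\frac{1-s}2},\qquad u=\epsilon^\theta=\lambda^{r-\frac12}.$$
Then $\epsilon\le u_*\le u\le1$. For $0\le\alpha<1$, define the continuous functions
$$w(\alpha)=\begin{cases}1,&\alpha\le\epsilon,\\ \alpha^2/\epsilon^2,&\epsilon\le\alpha\le u_*,\\ n\alpha^4/u^2,&u_*\le\alpha\le u,\\ n\alpha^2,&u\le\alpha,\end{cases}\qquad\qquad W(\alpha)=w(\alpha)\,w(\alpha^q)\,w(\alpha^{q^2})\cdots.$$
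For $r=1/2$ we read $\alpha^q=0$, so that $W=w$. The rate is
$$\Phi_T=\sup\{\alpha<1:\ W(\alpha)\le\mu^T\}.$$
Its first two regimes are
$$\Phi_T=\begin{cases}\mu^{T/2}\,n^{-\frac r{2r+s}},&\mu^T\le n^{\frac{1-s}{2r+s}},\\[2pt] \mu^{T/4}\,n^{-\frac{4r+s-1}{4(2r+s)}},&n^{\frac{1-s}{2r+s}}\le\mu^T\le n^{\frac{1+s}{2r+s}}.\end{cases}$$
For $r>1/2$, the rate stays polynomially small when $\mu^T$ is any fixed power of $n$. For example, if $r=s=1$, then $\Phi_T=n^{-2/15}$ when $\mu^T=n$, and $\Phi_T=n^{-2/33}$ when $\mu^T=n^2$. Both (1) and Theorem 1 are vacuous in these two cases.

**Theorem 2.** *Under Assumptions 1–4, for all $n\ge2$ and $T\ge1$, TQ-DTR satisfies*
$$\mathbb E\,\mathcal E(\hat\pi)\le C\max\{M,B\}\;T^2\big(T+\sqrt\Lambda\big)\,\Phi_T,$$
*where $C$ depends only on $\kappa,C_0,r,s$.*

Let $\mathfrak M(n,T)$ be the minimax value of $\mathbb E\,\mathcal E$ over all problems that satisfy Assumptions 1–4 with the given $\mu,r,s$ and with $M=B=\kappa=C_0=1$. The kernels are part of the problem and are known to the learner. The worst case is thus taken over kernels too, matching the uniformity of (1).

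**Theorem 3.** *Let $n\ge16$. There are $C,\delta_0>0$, depending only on $r$ and $s$, such that the following hold.*

*(a) If $\mu^T\le n^{(1-s)/(2r+s)}$, then $\mathfrak M(n,T)\ge\frac1{16}\mu^{T/2}n^{-r/(2r+s)}$.*

*(b) For every $T\ge3$, $\ \mathfrak M(n,T)\ge(\mu\log n)^{-C}\,\Phi_T$.*

*(c) Let $k=\lceil\log_q(\frac12\log_2n)\rceil$ if $r>1/2$, and $k=1$ if $r=1/2$. If $k\lceil\log_\mu n\rceil\le T-1$, then $\mathfrak M(n,T)\ge\delta_0$.*

Theorems 2 and 3(b) together solve Problem 2. For Problem 3 we obtain the following.

**Corollary 1.** *Fix $\mu,r,s$ and $\delta\in(0,\delta_0)$. Let $n^*(T)$ be the least $n$ with $\mathfrak M(n,T)\le\delta$. As $T\to\infty$,*
$$\log_\mu n^*(T)\sim\begin{cases}T,&r=1/2,\\[2pt] \dfrac T{\log T}\,\log\dfrac{2r}{2r-1},&1/2<r\le1.\end{cases}$$

Theorem 2 is linear in $\max\{M,B\}$, so the upper bound in the corollary persists when $M$ and $B$ grow polynomially with $T$.

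## 5. Conclusion

When $s<1$ and records are plentiful, DKRR-DTR is minimax optimal within a factor $O(T)$. For longer horizons the minimax error is $\Phi_T$, up to factors polynomial in $T$, $\mu$ and $\log n$, and any $r>1/2$ makes the sample size subexponential in $T$. We leave open the exact polynomial factors, and whether a polynomial-time or distributed algorithm can attain $\Phi_T$ in every regime.

## Appendix. Proofs

In A.1–A.5 we divide the outcomes by $\max\{M,B\}$. We may then take $M=B=1$, so $\mathcal E\le2T$. The letter $C$ denotes constants that depend only on $\kappa,C_0,r,s$.

### A.1. Operator representations and differences

For $f\in\prod_t\mathcal H_t$, write $e_t=f_t-Q_t^*$, $\xi_t=\varrho_t(Q^*)$ and
$$\Delta_{i,t}=\max_af_{t+1}(H_{i,t+1},a)-\max_aQ^*_{t+1}(H_{i,t+1},a).$$
Given the stage-$t$ inputs, the entries of $\xi_t$ are independent, centered and bounded by $3\kappa^2$. Moreover, $\Delta_T=0$ and
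$$\xi_t-\varrho_t(f)=e_t-\Delta_t,\qquad|\Delta_{i,t}|\le\max_a|e_{t+1}(H_{i,t+1},a)|.\tag{5}$$
The operator
$$\tilde L_t=\frac1n\sum_i\sum_ap_t(a|H_{i,t})\,K_{(H_{i,t},a)}\otimes K_{(H_{i,t},a)}$$
has mean $L_t$. By (5) and Assumption 2,
$$\|\Delta_t\|_n^2\le\mu\langle e_{t+1},\tilde L_{t+1}e_{t+1}\rangle_K.\tag{6}$$
This holds for every $f$, so reusing the data across stages causes no difficulty.

We use two known concentration inequalities.

**Lemma 1.** *(i) Let $\hat L$ be the average of $N$ i.i.d. positive operators with mean $L$ and trace at most $\kappa^2$. For $y>0$ and $0<\tau\le1$,*
$$(1-\tau)(L+y)\preceq\hat L+y\preceq(1+\tau)(L+y)\tag{7}$$
*with probability at least $1-8(1+\kappa^2/y)\exp(-Ny\tau^2/(5\kappa^2))$.*

*(ii) Let $\zeta_i$ be i.i.d. centered vectors in a Hilbert space with $\|\zeta_i\|\le U$. With probability at least $1-2e^{-x}$,*
$$\Big\|\frac1n\sum_{i=1}^n\zeta_i\Big\|\le\frac{2Ux}n+\sqrt{\frac{2x\,\mathbb E\|\zeta_1\|^2}n}.$$

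Part (i) is the intrinsic-dimension Bernstein inequality (Tropp 2015, Theorem 7.7.1; Minsker 2017), applied after conjugation by $(L+y)^{-1/2}$. The centered summands have norm at most $\kappa^2/y$ and second moment at most $(\kappa^2/y)(L(L+y)^{-1}+\Pi)$, where $\Pi$ is any rank-one projection. Part (ii) is from Pinelis (1994), in the form quoted by WWL.

From now on $\tau=1/(4T)$, so that $\frac{1+\tau}{1-\tau}\le1+\frac1T$. Since $\mu\ge2$, a geometric sum shows that nonnegative numbers with $x_{T+1}=0$ satisfy
$$x_t\le\sqrt{\mu(1+1/T)}\,x_{t+1}+y\ \text{ for all }t\quad\Longrightarrow\quad x_t\le C\mu^{(T-t)/2}y.\tag{8}$$

**Lemma 2.** *If $\pi$ is greedy for $f$, then for every $\beta\ge0$,*
$$\mathcal E(\pi)\le2T\beta+2\sum_{t=1}^T\mu^{t/2}\|\phi_\beta(e_t)\|_2.$$

**Proof.** Telescoping gives $\mathcal E(\pi)=\sum_t\mathbb E_\pi[V_t^*(H_t)-Q_t^*(H_t,\pi_t(H_t))]$. The integrand is at most $2\beta+2\Psi$, where $\Psi=\max_a|\phi_\beta(e_t(H_t,a))|$. The law of $H_t$ under $\pi$ has density at most $\mu^{t-1}$ relative to its law in the records. Hence $\mathbb E_\pi\Psi^2\le\mu^{t-1}\mathbb E\Psi^2\le\mu^t\|\phi_\beta(e_t)\|_2^2$. □

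### A.2. Error decomposition for DKRR-DTR

**Proposition 1.** *Let $f=\bar Q$, let $m$ be as in Theorem 1, and suppose $T\le\log_2n$. If $n\ge n_0(\kappa,r,s)$, there is an event $\Omega$ of probability at least $1-1/n$ such that $\mathbb E[\|e_t\|_21_\Omega]\le C\mu^{(T-t)/2}\epsilon$ for all $t$.*

**Proof.** Let $\Omega_{j,t}$ be the event that $L_{D_j,t}$ satisfies (7) with $y=\lambda$. Let $\Omega$ be the event that all $\Omega_{j,t}$ hold and that all $\tilde L_t$ satisfy (7) with $y=\lambda$. For large $n$ we have $n\lambda/m\ge\log^4n$, so Lemma 1 gives $\mathbb P(\Omega)\ge1-1/n$.

Put $[g]_t=\|(L_t+\lambda)^{1/2}g\|_K\ge\|g\|_2$. The formula for KRR gives
$$e_t=\frac1m\sum_{j=1}^m(L_{D_j,t}+\lambda)^{-1}\big(S^*_{D_j,t}\Delta_t-\lambda Q_t^*+S^*_{D_j,t}\xi_t\big).$$
We bound the three terms on $\Omega$ in the norm $[\cdot]_t$.

*Multi-stage error.* The map $(L_{D_j,t}+\lambda)^{-1/2}S^*_{D_j,t}$ is a contraction from the empirical norm on $D_j$ to $\mathcal H_t$. By (7), Jensen's inequality and (6), the first term is at most
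$$(1-\tau)^{-1/2}\|\Delta_t\|_n\le\sqrt{\mu(1+1/T)}\,[e_{t+1}]_{t+1}.$$

*Approximation error.* On $\Omega_{j,t}$ we have
$$\|(L_t+\lambda)^{1/2}(L_{D_j,t}+\lambda)^{-1}(L_t+\lambda)^{1/2}\|\le2.$$
The second term is therefore at most $2\lambda\|(L_t+\lambda)^{-1/2}L_t^{r-1/2}\|\le2\epsilon$.

*Sample error.* Multiply the $j$th summand of the third term by $1_{\Omega_{j,t}}$. This changes nothing on $\Omega$, and the indicators depend only on the stage-$t$ inputs. Cross terms therefore vanish in the expected squared norm, which is at most $C\mathcal N_t(\lambda)/n\le C\epsilon^2$.

Now apply (8) to $x_t=\mathbb E\big[[e_t]_t1_\Omega\big]$. □

### A.3. Uniform bounds for thresholded functions

In A.3 and A.4 we have $\kappa=1$. For $e\in\mathcal H_t$ and $\gamma>0$, put $J(e,\gamma)=\lfloor\|e\|_K^2/\gamma^2\rfloor$.

**Lemma 3.** *For every finite set $Z$ of inputs, there is a sum $g$ of at most $J(e,\gamma)$ terms $\pm K_z$, $z\in Z$, such that $|e-\gamma g|\le\gamma$ on $Z$.*

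**Proof.** Start with $g=0$. While some $z\in Z$ has $|(e-\gamma g)(z)|>\gamma$, add $\operatorname{sign}((e-\gamma g)(z))K_z$ to $g$. Each step lowers $\|e-\gamma g\|_K^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$. □

If $\beta=(l-1)\gamma$ for an integer $l\ge1$, this $g$ satisfies
$$|\phi_{\beta+2\gamma}(e)|\le\gamma|\phi_l(g)|\le|\phi_\beta(e)|\quad\text{on }Z.\tag{9}$$
Also, $\phi_l(g)=0$ if $l$ exceeds the number of terms in $g$.

**Lemma 4.** *With probability at least $1-2/n$, the following holds for all $t$, all $e\in\mathcal H_t$ with $\|e\|_K\le7$, all $\gamma>0$ and all $\beta\in\{0,\gamma,2\gamma,\dots\}$. With $J=J(e,\gamma)$,*
$$\Big\|\max_a|\phi_{\beta+2\gamma}(e(H_{\cdot,t},a))|\Big\|_n\le\sqrt\mu\Big(\|\phi_\beta(e)\|_n+C\sqrt{J\Lambda/n}\Big),\tag{10}$$
$$\|\phi_{\beta+2\gamma}(e)\|_2\le\sqrt2\,\|\phi_\beta(e)\|_n+C\sqrt{J\Lambda/n}.\tag{11}$$

**Proof.** Fix $t$ and $\rho\le\mu$. Suppose that $Z_1,\dots,Z_n$ are fixed sets, that the points $X_i\in Z_i$ are independent, and that $X_i$ takes each value in $Z_i$ with probability at least $1/\rho$. Put $Z=\bigcup_iZ_i$, so $|Z|\le\mu n$.

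For a fixed $\psi\ge0$, let $U=\max_Z\psi$ and
$$\Sigma=\sum_i\mathbb E\psi^2(X_i)\ge\rho^{-1}\sum_i\max_{Z_i}\psi^2.$$
By the Chernoff lower tail, $\sum_i\psi^2(X_i)\ge\Sigma-U\sqrt{2x\Sigma}$ with probability at least $1-e^{-x}$. Solving for $\sqrt\Sigma$ gives
$$\big\|(\max\nolimits_{Z_i}\psi)_i\big\|_n\le\sqrt\rho\,\big(\|\psi\|_n+U\sqrt{2x/n}\big).$$
Apply this with $x=3j\Lambda$ to every $\psi=|\phi_l(g)|$, where $1\le l\le j$ and $g$ has $j$ terms from $Z$. There are at most $j(2\mu n)^j\le e^{j\Lambda}$ such functions. Summing over $j$, the failure probability is at most $(Tn)^{-2}$. The inequality is homogeneous in $\psi$, so (9) and $|e|\le7$ yield, for all admissible $e,\gamma,\beta$,
$$\big\|(\max\nolimits_{Z_i}|\phi_{\beta+2\gamma}(e)|)_i\big\|_n\le\sqrt\rho\,\big(\|\phi_\beta(e)\|_n+7\sqrt{6J\Lambda/n}\big).\tag{12}$$

For (10), condition on the histories $H_{i,t}$ and take $Z_i=\{H_{i,t}\}\times\mathcal A_t$ and $\rho=\mu$.

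For (11), draw an independent copy $X'_{i,t}$ of the inputs. Condition on the unordered pairs $Z_i=\{X_{i,t},X'_{i,t}\}$ and take $\rho=2$. By Markov's inequality, with probability at least $1-1/(Tn)$ over $D$, the conditional probability that (12) fails is at most $1/n$. For such $D$, averaging over the copy gives
$$\|\phi_{\beta+2\gamma}(e)\|_2^2\le2\big(\|\phi_\beta(e)\|_n+7\sqrt{6J\Lambda/n}\big)^2+49/n.$$
This proves (11) if $J\ge1$. If $J=0$, then $|e|<\gamma$ everywhere and the left side vanishes. A union bound over $t$ completes the proof. □

### A.4. Error decomposition for TQ-DTR

Assume here that $\nu\le2$, and put $\eta=T\sqrt\Lambda\,\epsilon$. Since $r\in[1/2,1]$ and $n^{-1/2}\le\epsilon$, we have $\nu^r\le C\eta$.

**Lemma 5.** *With probability at least $1-C/n$, the conclusions of Lemma 4 hold, all $L_{D,t}$ and $\tilde L_t$ satisfy (7) with $y=\nu$, and $Q^*$ satisfies (2)–(4).*

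**Proof.** The claim about (7) follows from Lemma 1(i), because $n\nu\tau^2/5\ge2\Lambda$.

It implies $L_t\preceq2(L_{D,t}+\nu)$. By operator monotonicity, $L_t^{2r-1}\preceq2(L_{D,t}+\nu)^{2r-1}$, which gives (2).

For (3), apply Lemma 1(ii) with $x=\Lambda$ to $\zeta_i=\xi_{i,t}(L_t+\nu)^{-1/2}K_{X_{i,t}}$. Here $U=3/\sqrt\nu$ and $\mathbb E\|\zeta_i\|_K^2\le9C_0\lambda^{-s}$, so the resulting bound is at most $5\sqrt{C_0\Lambda}\,\epsilon$. Replacing $L_t$ by $L_{D,t}$ costs a factor of at most $\sqrt2$.

For (4), condition on the stage-$t$ inputs. Each $\xi_{i,t}$ then lies in an interval of length 4. By Hoeffding's inequality, a given $v\in\mathcal V_{t,j}$ violates (4) with probability at most $2e^{-2j\Lambda}$. Since $|\mathcal V_{t,j}|\le(4n)^j$, the sum over $v,j,t$ is at most $1/n$. □

Let $f$ be the selected function, and put $E_t=\|(L_{D,t}+\nu)^{1/2}e_t\|_K$.

**Proposition 2.** *On the event of Lemma 5, for all $t$,*
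$$\|e_t\|_K\le\min\{7,4E_t^\theta\},\qquad E_t\le\|e_t\|_n+C\eta,\tag{13}$$
$$\|e_t\|_2\le\sqrt2E_t\le C\mu^{(T-t)/2}\eta.\tag{14}$$

**Proof.** Both $f$ and $Q^*$ satisfy (2), so $\|(L_{D,t}+\nu)^{1/2-r}e_t\|_K\le4$. As $\|L_{D,t}+\nu\|\le3$, this gives $\|e_t\|_K\le7$. As $\frac\theta2+(1-\theta)(\frac12-r)=0$, Hölder's inequality in the spectral representation gives $\|e_t\|_K\le4E_t^\theta$.

If $E_t\ge\nu^r$, then $\nu\|e_t\|_K^2\le16\nu E_t^{2\theta}\le16\nu^rE_t$, because $2\theta-1=1-1/r\le0$. Since $E_t^2=\|e_t\|_n^2+\nu\|e_t\|_K^2$, we obtain
$$E_t\le\|e_t\|_n^2/E_t+16\nu^r.$$
This inequality is trivial if $0<E_t<\nu^r$. Together with $\|e_t\|_n\le E_t$, it completes (13).

By (3) and (5), $\langle e_t,e_t-\Delta_t\rangle_n\le C\eta E_t$. Hence $\|e_t\|_n^2/E_t\le\|\Delta_t\|_n+C\eta$. With (6) and (7), this gives $E_t\le\sqrt{\mu(1+1/T)}\,E_{t+1}+C\eta$. Now (7) and (8) give (14). □

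The next proposition is the central estimate. A stage $k$ with $\|e_k\|_K<\gamma$ contributes nothing to it, however large $\mu^{k-t}$ is.

**Proposition 3.** *On the event of Lemma 5, for all $t$ and all $\gamma>0$,*
$$\|\phi_{4T\gamma}(e_t)\|_n+\|\phi_{4T\gamma}(e_t)\|_2\le C\sqrt\Lambda\sum_{k=t}^T\sqrt{\mu^{k-t}J(e_k,\gamma)/n}.\tag{15}$$

**Proof.** Put $\beta_t=4(T-t)\gamma$, $J_t=J(e_t,\gamma)$ and $F_t=\|\phi_{\beta_t}(\Delta_t)\|_n$. Take $g$ from Lemma 3 for $e_t$ on the observed inputs, and let $v=\phi_{\beta_t+\gamma}(\gamma g)$. Then either $v=0$, or $v/\gamma\in\mathcal V_{t,j}$ for some $j\le J_t$.

Where $v_i\ne0$, the value $e_t(X_{i,t})$ has the sign of $v_i$ and modulus at least $\beta_t+|v_i|$. Thus
$$v_i\big(e_t(X_{i,t})-\Delta_{i,t}\big)\ge v_i^2-|v_i|\,|\phi_{\beta_t}(\Delta_{i,t})|.$$
Average over $i$, and use (5) together with (4) for both $f$ and $Q^*$. This gives
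$$\|v\|_n^2-F_t\|v\|_n\le8\sqrt{J_t\Lambda/n}\,\|v\|_n.$$
By (9), it follows that
$$\|\phi_{\beta_t+2\gamma}(e_t)\|_n\le F_t+8\sqrt{J_t\Lambda/n}.\tag{16}$$
Since $\beta_{t-1}=\beta_t+4\gamma$, (5) and (10) imply $F_{t-1}\le\sqrt\mu\,(F_t+C\sqrt{J_t\Lambda/n})$. Iterate this from $F_T=0$ and insert the result in (16). Then use (11) and $\beta_t+4\gamma\le4T\gamma$. □

### A.5. Deriving generalization errors

**Proof of Theorem 1.** If $n<n_0$ or $\mu^{T/2}\epsilon>1$, the claim follows from $\mathcal E\le2T$. Otherwise $2^T\le\epsilon^{-2}\le n$. Lemma 2 with $\beta=0$ and Proposition 1 then give $\mathbb E\,\mathcal E(\bar\pi)\le CT\mu^{T/2}\epsilon+2T/n$. □

The function $W(\alpha)/\alpha^2$ is nondecreasing on $[\epsilon,1)$. Consequently $\Phi_0=\epsilon$, $\Phi_j\le\Phi_{j+1}\le\sqrt\mu\,\Phi_j$, and $W(\Phi_j)=\mu^j$ whenever $\Phi_j<1$.

**Lemma 6.** *If $u_*\le\alpha<1$ and $\epsilon\le\alpha'<1$, then*
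$$\frac{W(\alpha)}{W(\alpha')}\Big\lfloor\frac{\alpha'^{\,2\theta}}{\alpha^2}\Big\rfloor\le n\alpha^2.$$

**Proof.** The floor vanishes unless $\alpha'\ge\alpha_\circ:=\max\{\epsilon,\alpha^q\}$. In that case, monotonicity gives $W(\alpha')/\alpha'^{\,2\theta}\ge W(\alpha_\circ)/\alpha_\circ^{2\theta}$. The right side is $1/u^2$ if $\alpha\le u$, and $W(\alpha^q)/\alpha^2$ if $\alpha>u$. In both cases it equals $W(\alpha)/(n\alpha^4)$. □

**Proof of Theorem 2.** If $\Phi_T=1$ or $\nu>2$, the claimed bound exceeds $2T$ for large $C$. Otherwise we work on the event of Lemma 5, whose complement contributes at most $CT/n$.

If $\Phi_T\le u_*$, then $\Phi_T=\mu^{T/2}\epsilon$, and the claim follows from (14) and Lemma 2 with $\beta=0$. So assume $\Phi_T>u_*$, and put
$$\Gamma=\max\Big\{1,\ \max_{1\le t\le T}E_t/\Phi_{T-t}\Big\}.$$
Let $t\in\{0,\dots,T\}$ satisfy $\Phi_{T-t}>u_*$, and set $\gamma_t=4\Gamma^\theta\Phi_{T-t}$. By (13), $J(e_k,\gamma_t)\le\lfloor\Phi_{T-k}^{2\theta}/\Phi_{T-t}^2\rfloor$. Lemma 6 therefore gives
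$$\mu^{k-t}J(e_k,\gamma_t)/n\le\Phi_{T-t}^2\qquad\text{for }\max\{t,1\}\le k\le T.\tag{17}$$
If $t\ge1$, we combine (13), (15) and (17) to get
$$E_t\le4T\gamma_t+\|\phi_{4T\gamma_t}(e_t)\|_n+C\eta\le\big(16T\Gamma^\theta+CT\sqrt\Lambda\big)\Phi_{T-t}.$$
For stages with $\Phi_{T-t}\le u_*$, the same final bound follows from (14). As $\theta\le1/2$, we conclude that $\Gamma\le16T\sqrt\Gamma+CT\sqrt\Lambda$. Hence $\Gamma^\theta\le\sqrt\Gamma\le C(T+\sqrt\Lambda)$.

Finally, (15) and the case $t=0$ of (17) show that $\mu^{t/2}\|\phi_{4T\gamma_0}(e_t)\|_2\le CT\sqrt\Lambda\,\Phi_T$ at every stage $t$. Lemma 2 with $\beta=4T\gamma_0$ yields
$$\mathcal E(\hat\pi)\le32T^2\Gamma^\theta\Phi_T+CT^2\sqrt\Lambda\,\Phi_T\le CT^2(T+\sqrt\Lambda)\Phi_T.\qquad\square$$

### A.6. Lower bounds

In all the constructions below, the actions lie in $\{0,1\}$ and are drawn independently of the past. A *coin* is a $\pm1$ variable with a prescribed mean. It is recorded in the next state and paid as an outcome. A *label* is a uniform variable on a finite set. All state spaces are finite.

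**Lemma 7.** *Consider a family of problems in which $Q_t^*=c\,z_{\iota}\psi$. Here $\iota(X_t)$ is uniform on $N$ values and independent of $\psi(X_t)\ge0$, $\|\psi\|_2>0$, and $|z_i|\le1$. Suppose that $c$, the functions $\iota,\psi$ and their joint law are common to the family. If, for some $G\ge1$,*
$$N^{r/s}\|\psi\|_2\le G,\qquad\sqrt N\|\psi\|_\infty\le G\|\psi\|_2^\theta,\qquad0<c\le G^{-2},\tag{18}$$
*then one kernel satisfies Assumptions 3 and 4 at stage $t$ for the whole family, with $B=\kappa=C_0=1$.*

**Proof.** The functions $\varphi_i=\sqrt N\psi1_{\{\iota=i\}}/\|\psi\|_2$ are orthonormal. Put $\sigma=(c\|\psi\|_2)^{1/r}$ and $K_t(x,x')=\sigma\sum_i\varphi_i(x)\varphi_i(x')$. Then $h_t=\sigma^{-r}Q_t^*$ has norm at most 1. Also,
$$\mathcal N_t(y)=\frac{N\sigma}{\sigma+y}\le N\sigma^sy^{-s}\le y^{-s},\qquad K_t(x,x)\le c^{1/r}\frac{N\|\psi\|_\infty^2}{\|\psi\|_2^{2\theta}}\le cG^2\le1.\qquad\square$$

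**Proof of Theorem 3(a).** Let action 1 have probability $1/\mu$ at every stage. Put $N=\lfloor\lambda^{-s}\rfloor$ and $\alpha=\mu^{T/2}\epsilon\le u_*$. The states before stage $T$ are constant, and $S_T$ is a label $i\le N$. For $z\in\{\pm1\}^N$, the only outcome is a final coin with mean $\frac14z_i\alpha A_1\cdots A_T$.

At each stage, $Q_t^*$ has the form in Lemma 7 with $c=1/4$ and $\psi=\alpha A_1\cdots A_t$. There are $N$ labels at stage $T$ and one label at earlier stages. We have $\epsilon\le\|\psi\|_2\le1$, with $\|\psi\|_2=\epsilon$ at stage $T$. Since $N^{r/s}\epsilon\le1$ and $\sqrt N\alpha\le u=\epsilon^\theta$, condition (18) holds with $G=1$.

Given a DTR, put $\hat z_i=1$ if it always plays action 1 when the label is $i$, and $\hat z_i=-1$ otherwise. Its error is $\frac\alpha{4N}\sum_i1_{\{\hat z_i\ne z_i\}}$. Changing one sign gives data laws with Kullback–Leibler divergence at most $n\mu^{-T}N^{-1}\cdot4(\alpha/4)^2\le1/2$, hence total variation distance at most $1/2$. Under the uniform prior, each sign is therefore missed with probability at least $1/4$. □

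**Proof of Theorem 3(b).** The last two stages will hide a number $\omega$. Blocks of earlier stages will magnify its effect on the first decision, as quickly as (18) allows.

*Step 1: parameters.* Let $\alpha_0=\min\{\Phi_{T-3},1/2\}$. Since $n\ge16$, we have $\alpha_0\ge\epsilon$. Also $\alpha_0\ge\Phi_T/(2\mu^{3/2})$ and $W(\alpha_0)\le\mu^{T-3}$.

Define $\alpha_j=\alpha_{j-1}^q$ up to the first index $k\ge0$ with $\alpha_k\le u$, and put $\alpha_{k+1}=\epsilon$. Then $k\le\log_2n$, and for $0\le j\le k$,
$$\epsilon\le\alpha_j\le\alpha_{j+1}^\theta,\qquad b_j:=\alpha_j+\dots+\alpha_{k+1}\le3\alpha_j.$$
Put $b_{k+1}=\epsilon$ and $d_0=\min\{\lambda^{-s},u^2/\alpha_k^2\}\ge1$. Then $w(\alpha_j)=n\alpha_j^2$ for $j<k$, and $w(\alpha_k)=n\alpha_k^2/d_0$.

As $\prod_{j\le k}w(\alpha_j)\le\mu^{T-3}$, we can split $\{2,\dots,T-2\}$ into consecutive, possibly empty blocks $\mathcal B_0,\dots,\mathcal B_k$ with
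$$\mu^{|\mathcal B_j|}\ge w(\alpha_j)/\mu.\tag{19}$$
Let $\ell=2\lceil C_1\log n\rceil$, where $C_1$ is a large absolute constant. Put
$$d=\lceil d_0\rceil\ell^{10},\qquad d'=\lceil\lambda^{-s}/d_0\rceil\ell^{10},\qquad c=(\mu\ell)^{-C_2},$$
where $C_2$ is large in terms of $r$ and $s$. Note that $\lambda^{-s}\le dd'\le4\ell^{20}\lambda^{-s}$.

For $p\in[-1,1]$, let $\Pi_p$ be the law of $\frac1\ell\sum_ix_i$ when $x\in\{\pm1\}^\ell$ has density $1+p(-1)^{\ell/2-1}\prod_ix_i$ relative to the uniform law. This law is affine in $p$, and its moments of order below $\ell$ do not depend on $p$. For even $y$, the uniform average of $x_1x_2(x_1+x_2+y)_+$ is $\frac121_{\{y=0\}}$. It follows that
$$\int z_+\,d\Pi_p(z)=v_0+p\chi,\qquad\chi=\frac{2^{-(\ell-2)}}{2\ell}\binom{\ell-2}{\ell/2-1}\ge\frac1{2\ell^2},\tag{20}$$
where $v_0\in[0,1]$.

*Step 2: the problems.* The unknown parameter is $\zeta\in[-1,1]^{d\times d'}$. Put
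$$z_i=\frac1{d'}\sum_{i'}(\zeta_{ii'})_+-v_0,\qquad\omega=\frac1d\sum_i(z_i)_+,\qquad\omega_0=\chi v_0.$$
Action 1 has probability $1/2$ at stages $1$, $T-1$ and $T$, and probability $1/\mu$ elsewhere. Let $I_j$ be the product of the actions in $\mathcal B_j$, and let $I_{j,t}$ be the product of those up to stage $t$. Empty products equal 1.

The state $S_1$ is constant. The state $S_{T-1}$ contains an independent label $i\le d$, and $S_T$ contains an independent label $i'\le d'$. If $A_1=0$, the amount $cb_0\omega_0$ is paid at stage 1, and nothing is paid later. If $A_1=1$, the outcomes are as follows.

- For each $j<k$, a coin with mean $c\omega\alpha_jI_j$ is paid at the last stage of $\{1\}\cup\mathcal B_0\cup\dots\cup\mathcal B_j$. Coins that fall on the same stage are merged into one coin by adding their means.
- If $A_{T-1}=0$, the last two stages pay nothing.
- If $A_{T-1}=1$, stage $T-1$ pays $-c\epsilon v_0$ plus a coin with mean $c\alpha_kz_iI_k$. Stage $T$ then pays a coin with mean $c\epsilon\zeta_{ii'}A_T$.

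The outcomes are bounded by 2. Halving them at the end gives $M=1$ and costs a factor 2 in the lower bound.

Since $\omega\ge0$, backward induction gives
$$Q_T^*=c\zeta_{ii'}\,\epsilon A_1A_{T-1}A_T,\qquad Q_{T-1}^*=cz_i\,(\alpha_kI_k+\epsilon)A_1A_{T-1},$$
$$Q_t^*=c\omega\,(\alpha_jI_{j,t}+b_{j+1})A_1\quad(t\in\mathcal B_j),\qquad Q_1^*=c\big(\omega A_1+\omega_0(1-A_1)\big)b_0.\tag{21}$$
Each of these has the form in Lemma 7, with the following bounds.

- At stage $T$, $N=dd'$, $\|\psi\|_2=\epsilon/\sqrt8$ and $\sqrt N\|\psi\|_\infty\le2\ell^{10}u$.
- At stage $T-1$, $N=d$. By (19), $\epsilon/2\le\|\psi\|_2\le\epsilon+\sqrt{\mu d_0/n}\le2\sqrt\mu\,\epsilon$. Also $\sqrt N\|\psi\|_\infty\le2\alpha_k\sqrt d\le3\ell^5u$.
- For $t\in\mathcal B_j$, $N=1$ and $\alpha_{j+1}/2\le\|\psi\|_2\le\|\psi\|_\infty\le3\alpha_{j+1}^\theta$.
- At stage 1, $N=2$, the label is $A_1$, and $\psi=b_0\le3/2$.

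Thus (18) holds at every stage with $G=(\mu\ell)^{C_2/2}$, provided $C_2$ is large.

*Step 3: two priors.* Under the prior with sign $\pm$, draw $p_1,\dots,p_d$ independently from $\Pi_{\pm1}$. Then draw the $\zeta_{ii'}$ independently from $\Pi_{p_i}$. By (20), $\mathbb E|z_i-\chi p_i|\le d'^{-1/2}$. Applying (20) again gives
$$\mathbb E|\omega-\omega_0\mp\chi^2|\le d'^{-1/2}+d^{-1/2}\le2\ell^{-5}.$$
By Markov's inequality, $\pm(\omega-\omega_0)\ge\chi^2/2$ with probability at least $1-16/\ell\ge7/8$.

*Step 4: the two mixtures are within total variation distance $1/4$.* First replace the coins before stage $T-1$ by fair coins. A coin with mean $y$ has divergence at most $y^2$ from a fair coin. By (19), the replacement costs a divergence of at most
$$nc^2\Big(\sum_{j<k}\alpha_j\mu^{-|\mathcal B_j|/2}\Big)^2\le c^2k^2\mu.$$
For large $C_2$, each mixture moves by at most $1/16$.

Next condition on all actions and labels, whose law does not depend on $\zeta$. The number of records with $I_k=1$ and a given label $i$ is binomial, with mean at most $\mu/\alpha_k^2$. The number with a given pair $(i,i')$ is binomial, with mean at most $\epsilon^{-2}$. By the Chernoff bound, outside an event of probability $2dd'2^{-\ell}$, all these counts are at most
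$$n_1=\lceil\ell\mu/\alpha_k^2\rceil\qquad\text{and}\qquad n_2=\lceil\ell/\epsilon^2\rceil,$$
respectively. Revealing extra coins can only increase the distance. We may therefore suppose that we observe exactly $n_1$ coins with mean $c\alpha_kz_i$ for each $i$, and exactly $n_2$ coins with mean $c\epsilon\zeta_{ii'}$ for each $(i,i')$. Denote the laws of these batches by $U_{z_i}$ and $U'_{\zeta_{ii'}}$.

The density of $U_z$ relative to fair coins is $\prod_h(1+c\alpha_kzy_h)$. By orthogonality, its coefficient of $z^j$ has $L^1$ norm at most $(c\alpha_k)^j\binom{n_1}j^{1/2}\le2^{-j}$. The same bound holds for $U'_z$. By the matching of moments, $\bar U_p=\int U'_z\,d\Pi_p(z)$ satisfies
$$\|\bar U_p-\bar U_0\|_1\le2^{1-\ell}.$$

Given $p_i=p$, the observations attached to label $i$ have law
$$\Xi_p=\mathbb E\Big[U_{z_i}\otimes\bigotimes_{i'}U'_{\zeta_{ii'}}\Big].$$
Expand $U_{z_i}$ in powers of $z_i$, and discard those of order at least $\ell$. This costs at most $2^{1-\ell}$ in $L^1$.

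For $j<\ell$, the power $z_i^j$ is an average of products of $j$ factors of the form $(\zeta_{ii'})_+-v_0$. Multiply one such product by $\bigotimes_{i'}U'_{\zeta_{ii'}}$ and take the expectation. By independence, the result is a tensor product of $d'$ signed measures, each affine in $p$ and of norm at most 1. The factors whose index does not occur in the product equal $\bar U_p$. Replacing these by $\bar U_0$ costs at most $d'2^{1-\ell}$ and leaves a polynomial in $p$ of degree at most $j$.

Summing with weights $2^{-j}$, we find that $\Xi_p$ is uniformly within $6d'2^{-\ell}$ of a polynomial in $p$ of degree below $\ell$. Such a polynomial has the same integral under $\Pi_1$ and $\Pi_{-1}$. Observations for different labels $i$ are independent, so the two joint laws differ by at most $12dd'2^{-\ell}$ in $L^1$.

Altogether, the distance is at most $\frac18+14dd'2^{-\ell}$. Since $dd'\le4\ell^{20}n$, this is at most $1/4$ for large $C_1$.

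*Step 5: conclusion.* The first action of a learned DTR is a test between the two priors. By Step 4, its average error probability is at least $3/8$. By Step 3 and (21), the DTR loses at least $cb_0\chi^2/2$ with probability at least $3/8-1/8=1/4$. After halving the outcomes,
$$\mathfrak M(n,T)\ge c\alpha_0\chi^2/16\ge(\mu\log n)^{-C}\Phi_T.\qquad\square$$

**Proof of Theorem 3(c).** We use the construction of Step 2 without its two special final stages. Put $\alpha_0=1/2$ and $\alpha_j=\alpha_{j-1}^q$ for $1\le j\le k$, so that $\alpha_k\le n^{-1/2}$. Let $b_j=\alpha_j+\dots+\alpha_k$. Split $\{2,\dots,T\}$ into blocks $\mathcal B_0,\dots,\mathcal B_{k-1}$ with $\mu^{|\mathcal B_j|}\ge n$, and let $\mathcal B_k$ be empty. Pay the coins with means $c\omega\alpha_jI_j$ for all $j\le k$. The unknown is now $\omega\in\{0,1\}$, and $\omega_0=1/2$.

The formulas in (21) for stage 1 and for $t\in\mathcal B_j$ remain valid, as do the corresponding bounds on $\psi$. Hence Lemma 7 applies with a constant $c\le1/4$ that depends only on $r$ and $s$. The divergence of the data law for $\omega=1$ from that for $\omega=0$ is at most
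$$nc^2\Big(n^{-1/2}\sum_{j<k}\alpha_j+\alpha_k\Big)^2\le4c^2\le\frac14.$$
The first action is therefore wrong with average probability at least $1/4$. A wrong action loses $cb_0/2\ge c/4$, so we may take $\delta_0=c/16$. □

**Proof of Corollary 1.** Note that $\mathfrak M(n,T)$ is nonincreasing in $n$.

Let $r>1/2$ and $\log n\sim yT/\log T$. If $y<\log\mu\log q$, the index in Theorem 3(c) satisfies $k\sim\log T/\log q$. The hypothesis of that part then holds for large $T$, so $\mathfrak M(n,T)>\delta$.

If $y>\log\mu\log q$, take $\alpha=T^{-4}$. For $0\le j\le\log_q(T/\log^3T)$ and large $T$,
$$\alpha^{q^j}\ge\exp(-4T/\log^2T)=n^{-o(1)}\ge u.$$
Each corresponding factor of $W(\alpha)$ is $n^{1-o(1)}$, uniformly in $j$. Thus $\log W(\alpha)\ge(1-o(1))yT/\log q>T\log\mu$. It follows that $\Phi_T\le T^{-4}$, and Theorem 2 gives $\mathfrak M(n,T)=O(1/T)$.

For $r=1/2$, Theorem 3(c) applies to $n=\lfloor\mu^{T-1}\rfloor$. In the other direction, $\Phi_T\le(\mu^T/n)^{1/4}$, so Theorem 2 gives $\mathfrak M(n,T)\to0$ for $n=\lceil T^{13}\mu^T\rceil$. □

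## References

Amortila P, Cao T, Krishnamurthy A (2024) Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Goldberg Y, Kosorok MR (2012) Q-learning with censored data. *Ann. Statist.* 40.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin J, Cevher V (2020) Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *J. Mach. Learn. Res.* 21.

Lin SB, Guo X, Zhou DX (2017) Distributed learning with regularized least squares. *J. Mach. Learn. Res.* 18.

Lin SB, Wang D, Zhou DX (2020) Distributed kernel ridge regression with communications. *J. Mach. Learn. Res.* 21.

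Long J, Han J (2021) Perturbational complexity by distribution mismatch: A systematic analysis of reinforcement learning in reproducing kernel Hilbert space. arXiv:2111.03469.

Long J, Han J, E W (2021) An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation. arXiv:2104.07794.

Ma C, Pathak R, Wainwright MJ (2023) Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51.

Minsker S (2017) On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Murphy SA (2005) A generalization error for Q-learning. *J. Mach. Learn. Res.* 6.

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Tropp JA (2015) An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Wang D, Wang Y, Lin SB (2023) Kernel-based distributed Q-learning: A scalable reinforcement learning approach for dynamic treatment regimes. arXiv:2302.10434. Journal version: *INFORMS J. Comput.*, doi:10.1287/ijoc.2025.1183.

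Wang R, Foster DP, Kakade SM (2021) What are the statistical limits of offline RL with linear function approximation? *ICLR*.

Xi S, Xie T (2026) Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Xie T, Jiang N (2021) Batch value-function approximation with only realizability. *ICML*.

Yi Q, Lin SB, Fan J, Wang Y (2025) Balancing interpretability and performance in reinforcement learning: An adaptive spectral based linear approach. arXiv:2510.03722.

Zhang T (2002) Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2.

Zhang Y, Duchi J, Wainwright M (2015) Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* 16.
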